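\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dn}{\mathcal{D}_n}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\textbf{Arbitrary Symmetric Limit Laws and Sharp Tuning Thresholds for the Adaptive Lasso in Regressions with Irrelevant Dummies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Audrino and Camponovo (2013) test regression coefficients by comparing adaptive lasso estimates with least squares critical values, and ask whether the number of regressors may grow with the sample size $n$. We answer this question for a regression with iid Gaussian errors, a fixed number of covariates, and the dummies of one irrelevant categorical variable. The covariates satisfy mild regularity conditions, and the tuning parameter $\lambda_n=o(\sqrt n)$ is nonrandom with a positive or infinite limit. Suppose that the number of categories is unrestricted. If $\lambda_n\ll n^{1/5}$, the limit laws of the vector of test statistics, as the design varies, are exactly the symmetric laws. In particular, pure noise can produce any prescribed pattern of significant covariates. If $\lambda_n\ll n^{1/4}$, the statistics of the non-zero coefficients can carry arbitrary symmetric noise, even when the covariates are asymptotically orthogonal to the dummies. Both exponents are sharp: uniformly over designs, the test is asymptotically valid for zero coefficients if $\lambda_n\gg n^{1/5}$, and for fixed non-zero coefficients if $\lambda_n\gg n^{1/4}$. We also find the thresholds under any bound on the number of categories.
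\end{abstract}

\section{Introduction}

Long lists of regressors in economics often consist mostly of dummies, for seasons, policy regimes, regions or industries. Many of them are included as a precaution, in the hope that a selection method will remove those that are not needed. This paper asks what such dummies can do to inference on the remaining coefficients when none of them is needed.

The method we study is the adaptive lasso of Zou (2006), which reweights the lasso penalty of Tibshirani (1996) by the inverse absolute least squares estimates. For a fixed number of regressors it has the oracle property when the tuning parameter satisfies $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. Audrino and Camponovo (2013), henceforth AC, prove this for time series regressions. They also propose a simple test: divide the adaptive lasso estimate, centered at the null value, by the least squares standard error, and use a normal critical value. Their argument is that shrinkage can only lower the quantiles of this statistic. They use the test to detect false positives, and they leave open whether the theory extends to a growing number of regressors.\footnote{All references to AC are to the arXiv version of December 2013.}

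Difficulties with inference after shrinkage are well documented. See Leeb and P\"otscher (2008) for sparse estimators in general, P\"otscher and Schneider (2009, 2010) for the adaptive lasso with orthogonal regressors, and Amann and Schneider (2018) and Reichold and Schneider (2025) for correlated and for cointegrating regressors. In these studies the difficulty comes from coefficients that are small but not zero. Another line of work gives sufficient conditions for correct selection in growing dimension; see, for instance, Huang, Ma and Zhang (2008), and Kock (2013) for panels with penalized fixed effects.

Two studies are close to ours in their setting. Fan, Tang and Shi (2012) put a lasso penalty on a growing number of incidental parameters. They reduce the problem to a regression with Huber's loss, as do She and Owen (2011), and obtain normal limits for the structural parameters. We use the same reduction, but our Huber thresholds depend on the errors, and this dependence drives our results. Koles\'ar, M\"uller and Roelsgaard (2023) show that sparsity-based estimates are sensitive to the choice of reference category, and explain that sparsity itself depends on such choices. Our model is exactly sparse for every choice of reference category.

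We make two contributions. Both concern a regression with iid Gaussian errors, a fixed number of covariates with fixed coefficients, and at most $k_n$ irrelevant dummies. The tuning parameter is nonrandom and $o(\sqrt n)$, with a positive or infinite limit, and the covariates satisfy the conditions of Section \ref{model}. The results are governed by
\[
m_n=\min(k_n,\,n/\lambda_n^2).
\]
First, we determine the possible limit laws of the test statistics when $m_n$ is large. If $m_n\gg\lambda_n^3$, they are all the symmetric laws. If $m_n\gg\lambda_n^2$, and the covariates are active and asymptotically orthogonal to the dummies, they are all the convolutions of the standard normal law with a symmetric law. Second, we show that these conditions are sharp. Uniformly over designs, the AC test is asymptotically valid for zero coefficients if $m_n\ll\lambda_n^3$, and for all the covariates if $m_n\ll\lambda_n^2$.

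We know of no earlier characterization of this kind for the adaptive lasso, and the thresholds appear to be new as well. The failure requires no small coefficients, no heteroscedasticity and no serial correlation. For fixed $\lambda_n$ it already occurs with a fixed number of regressors, within the assumptions of AC.

Section \ref{model} sets up the model. Section \ref{limits} describes the limit laws below the thresholds, and Section \ref{valid} establishes validity above them. Section \ref{concl} concludes, and the appendix contains the proofs.

\section{Model and Notation}\label{model}

Let $I_0,\dots,I_k$ be a partition of $\{1,\dots,n\}$ into groups of sizes $n_0,\dots,n_k\ge1$. In a time series these may be consecutive periods. We work with the regression
\begin{equation}\label{reg}
Y_t=\mu^*+X_t'\theta^*+\sum_{j=1}^k\gamma_j^*1\{t\in I_j\}+\epsilon_t,\qquad \gamma_1^*=\dots=\gamma_k^*=0,
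\end{equation}
where the $X_t\in\R^d$ are nonrandom and the $\epsilon_t$ are iid $N(0,1)$.\footnote{A different error variance amounts to a rescaling of $\lambda_n$ and $\theta^*$. The variance in the standard errors may be replaced by any consistent estimate.} Both $d$ and $\theta^*$ are fixed. The group $I_0$ has no dummy and is called the reference group. The adaptive lasso $(\hat\mu_{AL},\hat\theta_{AL},\hat\gamma_{AL})$ minimizes
\begin{equation}\label{al}
\sum_{t=1}^n\Big(Y_t-\mu-X_t'\theta-\sum_{j=1}^k\gamma_j1\{t\in I_j\}\Big)^2
+\lambda_n\sum_{i=1}^d\frac{|\theta_i|}{|\hat\theta_{LS,i}|}
+\lambda_n\sum_{j=1}^k\frac{|\gamma_j|}{|\hat\gamma_{LS,j}|},
\end{equation}
where the subscript $LS$ refers to least squares on all the regressors. The weights and the normalization of $\lambda_n$ are those of AC. As usual, the intercept is not penalized. Throughout, $\lambda_n$ is nonrandom and
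\begin{equation}\label{tun}
\lambda_n\to\lambda_\infty\in(0,\infty],\qquad \lambda_n/\sqrt n\to0 .
\end{equation}
This covers both regimes in the theorems of AC, namely fixed tuning and oracle tuning.

Write $\bar X_j$ and $\bar\epsilon_j$ for the means over $I_j$, and let $S=\sum_{j=0}^k\sum_{t\in I_j}(X_t-\bar X_j)(X_t-\bar X_j)'$. The standard error of $\hat\theta_{LS,i}$ is $se_i=\sqrt{(S^{-1})_{ii}}$. Our object of study is the vector $T=(T_1,\dots,T_d)'$ with
\[
T_i=(\hat\theta_{AL,i}-\theta_i^*)/se_i .
\]
The AC test with critical value $c$ rejects the true value of $\theta_i^*$ when $|T_i|>c$. Its nominal level is $2(1-\Phi(c))$. Here and below, $\Phi$ and $\phi$ are the standard normal distribution function and density.

A \emph{design} consists of the partition and the covariates. Fix a constant $K\ge1$ and integers $k_n\ge1$, and let $\Dn$ be the set of designs with
\begin{equation}\label{class}
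k\le k_n,\qquad\text{all eigenvalues of }S/n\text{ in }[1/K,K],\qquad \max_j\frac{n_j}{n}\,|\bar X_j-\bar X_0|^2\le K,
\end{equation}
where $|\cdot|$ is the Euclidean norm. The second condition says that the dummies do not absorb the covariates. The third holds for a suitable $K$ whenever the group means are bounded. The group sizes are unrestricted. Recall that $m_n=\min(k_n,n/\lambda_n^2)$.

\section{Limit Distributions of the Adaptive Lasso}\label{limits}

Two independent Gaussian quantities appear in the results:
\[
W=\sqrt{n_0}\,\bar\epsilon_0\sim N(0,1),\qquad Z=S^{1/2}(\hat\theta_{LS}-\theta^*)\sim N(0,\mathrm{Id}).
\]
The first is the standardized mean error of the reference group. When $S=n\,\mathrm{Id}$, the second is the vector of least squares test statistics. We call a sequence of designs \emph{asymptotically orthogonal} if $S=n\,\mathrm{Id}$ and $\max_j|\bar X_j|\to0$. The $R^2$ of each covariate on the dummies then tends to zero. A law on $\R^d$ is \emph{symmetric} if it is invariant under $x\mapsto-x$. Finally, let $\soft(x,a)=\sign(x)\max(|x|-a,0)$.

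\begin{thm}\label{t1}
Assume (\ref{reg}) and (\ref{tun}), and let $f:\R\to\R^d$ be any odd Borel function.
\begin{itemize}
\item[(I)] Arbitrary Noise: If $m_n/\lambda_n^2\to\infty$, there is an asymptotically orthogonal sequence of designs in $\Dn$ such that, for every $\theta^*$,
\[
T_i=\begin{cases}
Z_i+f_i(W)+o_p(1)&\text{if }\theta_i^*\ne0,\\
\soft\big(Z_i+f_i(W),\ \lambda_n/(2|Z_i|)\big)+o_p(1)&\text{if }\theta_i^*=0.
\end{cases}
\]
\item[(II)] Arbitrary Statistic: If $m_n/\lambda_n^3\to\infty$, there is a sequence of designs in $\Dn$ with $S=n\,\mathrm{Id}$ such that, for every $\theta^*$,
\[
T=f(W)+o_p(1).
\]
\end{itemize}
\end{thm}

In statement (II) the adaptive lasso statistics are asymptotically independent of the least squares statistics. They are a function of the mean error in the reference group, and the design decides which function. The designs we construct have unequal group sizes. Those in (II) also have covariates that vary mostly between groups.

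The following heuristic explains the two conditions. Every $\hat\gamma_{LS,j}$ contains the term $-\bar\epsilon_0$, so all the weights in (\ref{al}) are tilted in the same direction. For a group of size $n_0\alpha^2\lambda_n^2/4$, the tilt gives the standardized mean residual a conditional expectation of about $2\sigma(\alpha W)/\lambda_n$, for a certain odd function $\sigma$. Combining several group sizes produces the functions $\sum_h\beta_h\sigma(\alpha_hW)$, and these approximate any odd function. There is room for about $m_n$ such groups. Together they can shift a coefficient by about $\sqrt{m_n}/\lambda_n$ standard errors, which leads to (I). The shift lowers the objective by about $m_n/\lambda_n^2$, whereas moving an inactive coefficient away from zero costs about $\lambda_n$. This leads to (II).

Theorem \ref{t1} produces every limit law that is possible in its two settings.

\begin{cor}\label{c1}
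Assume (\ref{reg}) and (\ref{tun}).
\begin{itemize}
\item[(I)] Let $m_n/\lambda_n^2\to\infty$ and $\theta_i^*\neq0$ for all $i$. The limit laws of $T$ along asymptotically orthogonal sequences in $\Dn$ are exactly the convolutions $N(0,\mathrm{Id})*\nu$ with $\nu$ symmetric.
\item[(II)] Let $m_n/\lambda_n^3\to\infty$. For every $\theta^*$, the limit laws of $T$ along sequences in $\Dn$ are exactly the symmetric laws on $\R^d$.
\end{itemize}
\end{cor}

In both cases $\sup_{\Dn}P(|T_i|>c)\to1$ for every $c$, so no larger constant critical value repairs the test. The construction also carries over to the framework of AC, in which the tuning parameter and the number of regressors are fixed.

\begin{cor}\label{c2}
Let $\lambda,c,\delta>0$ and $\mathcal S\subset\{1,\dots,d\}$. There exist $k$ and a bounded iid sequence of regressors, consisting of a constant, $d$ covariates and $k$ dummies and having a nonsingular second moment matrix, with the following property. If $Y_t=1+\epsilon_t$ with iid $N(0,1)$ errors independent of the regressors, and $\lambda_n=\lambda$, then
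\[
\liminf_{n\to\infty}P\big(\{i:|T_i|>c\}=\mathcal S\big)\ge1-\delta .
\]
The same holds if the intercept is penalized like the other coefficients.
\end{cor}

These regressions satisfy the assumptions of Corollary 4.1 of AC, which asserts that the test has correct asymptotic size. That assertion is therefore false without further conditions. The reason is that AC treat the limit of $\lambda/|\sqrt n\,\hat\theta_{LS,i}|$ as a constant. For a zero coefficient this limit is random, and it depends on the same errors as the sum of squares.

\section{Valid Inference with the Adaptive Lasso}\label{valid}

The idea behind the AC test is sound when the weights are independent of the errors. The estimator is then an odd, nonexpansive function of a Gaussian vector, and the Gaussian isoperimetric inequality bounds its tails by those of least squares. The next theorem shows when the dependence between weights and errors is weak enough for the test to work.

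\begin{thm}\label{t2}
Assume (\ref{reg}) and (\ref{tun}), and let $c>0$.
\begin{itemize}
\item[(I)] Conservative Inference: If $m_n/\lambda_n^2\to0$, then for every $\theta^*$ and every $i$,
\[
\limsup_{n\to\infty}\ \sup_{\Dn}P(|T_i|>c)\le2(1-\Phi(c)).
\]
\item[(II)] No False Positives: If $m_n/\lambda_n^3\to0$, then for every $\theta^*$ and every $i$ with $\theta_i^*=0$,
\[
\lim_{n\to\infty}\ \sup_{\Dn}P(|T_i|>c)=0 .
\]
\end{itemize}
\end{thm}

The conditions are complementary to those of Theorem \ref{t1}. Thus the test for false positives is valid if $k_n\ll\lambda_n^3$ or $\lambda_n\gg n^{1/5}$, and its worst-case size tends to one if $k_n\gg\lambda_n^3$ and $\lambda_n\ll n^{1/5}$. For non-zero coefficients the same holds with $\lambda_n^2$ and $n^{1/4}$. Table \ref{tab} summarizes the case of an unrestricted number of groups.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|ll}
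\hline
Tuning & $\theta_i^*=0$ & $\theta_i^*\ne0$\\
\hline
$\lambda_n\ll n^{1/5}$ & every symmetric law occurs & every symmetric law occurs\\
$n^{1/5}\ll\lambda_n\ll n^{1/4}$ & $T_i\to0$ in probability & $N(0,1)*\nu$ occurs for all symmetric $\nu$\\
$n^{1/4}\ll\lambda_n\ll n^{1/2}$ & $T_i\to0$ in probability & tails at most those of $N(0,1)$\\
\hline
\end{tabular}
\caption{\footnotesize Limit behavior of $T_i$ over the designs in $\Dn$, under (\ref{reg}) and (\ref{tun}), when $k_n=n$.}\label{tab}
\end{table}

Theorem \ref{t2} does not rest on correct selection of the dummies, which can fail under its assumptions. Take $n_0=1$, two further groups of size about $n/2$, and $\bar X_j=0$ for all $j$. Both dummies can be dropped only if $\sqrt n|\bar\epsilon_1-\bar\epsilon_2|$ is below a threshold of order $\lambda_n/(\sqrt n|W|)$. Under (\ref{tun}) the probability of this tends to zero.

\section{Conclusions}\label{concl}

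We have determined how far the adaptive lasso test of AC extends to Gaussian regressions with a growing number of irrelevant dummies. The range of tuning parameters that gives the oracle property in fixed dimension splits at $n^{1/5}$ and $n^{1/4}$. Below the first threshold, symmetry is the only restriction on the limit law of the test statistics. Above the second, least squares critical values are asymptotically conservative for all designs satisfying (\ref{class}).

The validity results are uniform in the design but pointwise in the coefficients, so they do not remove the known problems caused by small non-zero coefficients. We have not treated the boundary cases in which $m_n$ is of exact order $\lambda_n^2$ or $\lambda_n^3$, the bias-corrected estimator of AC, or data-driven tuning. In their simulations AC choose $\lambda_n$ by BIC from $[0,n^{1/4}]$. This interval ends at the second threshold, which makes that boundary case a natural next problem.

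\section*{Appendix: Proofs of the Theorems}

\noindent{\bf Preliminaries:} Let $\ell=\lambda_n/2$. By (\ref{tun}) we may assume $\ell\ge\ell_0>0$. For $\omega\in(0,\infty]$ define Huber's loss and its derivative,
\[
H(y;\omega)=\min_x\{(y-x)^2/2+\omega|x|\},\qquad\psi(y;\omega)=\sign(y)\min(|y|,\omega),
\]
with the convention $\infty\cdot0=0$. Let $V=(W,Z')'$, and for $j=1,\dots,k$ let
\[
\xi_j=\sqrt{n_j}\,\bar\epsilon_j,\qquad a_j=\sqrt{n_j/n_0},\qquad b_j=\sqrt{n_j}\,S^{-1/2}(\bar X_j-\bar X_0),\qquad v_j=(a_j,b_j')'.
\]
The entries of $V$ and the $\xi_j$ are iid $N(0,1)$. Introduce the coordinates
\[
u_0=\sqrt{n_0}\{\mu-\mu^*+\bar X_0'(\theta-\theta^*)\},\qquad (u_1,\dots,u_d)'=S^{1/2}(\theta-\theta^*).
\]
Splitting the sum of squares in (\ref{al}) into its within-group and between-group parts shows that, up to a constant, it equals
\[
|u-V|^2+\sum_{j=1}^k(\xi_j-v_j'u-\sqrt{n_j}\gamma_j)^2 .
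\]
In particular $\sqrt{n_j}\hat\gamma_{LS,j}=\xi_j-v_j'V$. Moreover $(\theta_i-\theta_i^*)/se_i=e_i'u$ for a unit vector $e_i$ orthogonal to $e_0=(1,0,\dots,0)'$. Put $\tau_i=\theta_i^*/se_i$. Minimizing over $\gamma$ gives $T_i=e_i'u^{AL}$, where $u^{AL}$ minimizes
\begin{equation}\label{F}
F(u)=\frac12|u-V|^2+\sum_{j=1}^kH(\xi_j-v_j'u;\omega_j)+\ell\sum_{i=1}^d\frac{|\tau_i+e_i'u|}{|\tau_i+e_i'V|},
\qquad\omega_j=\frac{\ell}{|\xi_j-v_j'V|}.
\end{equation}

Adding a convex function with Lipschitz constant $x$ to a $1$-strongly convex function moves its minimizer by at most $x$. If $\theta_i^*\ne0$, then $|\tau_i|\ge|\theta_i^*|\sqrt{n/K}$, and so $\ell/|\tau_i+e_i'V|=o_p(1)$. Let $\hat u$ minimize (\ref{F}) with the penalties of the non-zero coefficients deleted. Along any sequence of designs in $\Dn$ we then have
\begin{equation}\label{drop}
u^{AL}-\hat u=o_p(1).
\end{equation}

The first lemma describes the mean and the fluctuations of the scores in (\ref{F}). For $\xi\sim N(0,1)$ let
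\[
G(s,r)=E\,\psi(\xi-s;\ell/|\xi-r|).
\]
The proof of part (d) is the duality argument that Cybenko (1989) used for neural networks.

\begin{lem}\label{l1}
Let $\ell\ge\ell_0$ and $\ell\to\lambda_\infty/2$. Below, $C$ depends only on $\ell_0$.
\begin{itemize}
\item[(a)] $-\partial_sG(s,r)=P(|\xi-s||\xi-r|\le\ell)$. If $s\to0$ and $|r|/\ell\to\infty$, this probability is $(2\phi(0)+o(1))\ell/|r|$.
\item[(b)] $|G(0,r)|\le\min(|r|/\ell,\,C\ell/r^2)$. If $|s|\le1$ and $r\tilde r>0$, then
\[
|G(s,r)-G(s,\tilde r)|\le C\ell|r-\tilde r|/\min(r^2,\tilde r^2).
\]
\item[(c)] There is an odd function $\sigma$, continuous on $(0,\infty)$, such that $\ell G(0,\ell x_n)\to\sigma(x)$ whenever $x_n\to x\ne0$.
\item[(d)] For every odd Borel $f:\R\to\R^d$, the variable $f(W)$ is a limit in probability of finite sums $\sum_h\beta_h\sigma(\alpha_hW)$ with $\alpha_h>0$ and $\beta_h\in\R^d$.
\item[(e)] For all $r$ and $N$,
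\[
E\sup_{|s|\le1}\Big|\sum_{j=1}^N\psi(\xi_j-s;\ell/|\xi_j-r|)-NG(s,r)\Big|\le2\sqrt N .
\]
\end{itemize}
\end{lem}

\noindent{\bf Proof of Lemma \ref{l1}:} We have
\begin{equation}\label{int}
\psi(\xi-s;\omega)=\psi(\xi;\omega)-\int_0^s1\{|\xi-x|\le\omega\}\,dx .
\end{equation}
This gives the formula in (a). A point $y$ with $|y-s||y-r|\le\ell$ lies within $2\ell/|r-s|$ of $s$ or of $r$. The points near $r$ have probability $o(\ell/|r|)$, because $|r|\to\infty$. Near $s$ we have $|y-r|=(1+o(1))|r|$ and $\phi(y)=\phi(0)+o(1)$. This proves (a). Part (e) also follows from (\ref{int}), since the first term has variance at most $E\xi^2=1$ and each indicator has variance at most $1/4$.

For (b), the map $x\mapsto\psi(y;\ell/x)$ is Lipschitz on $[0,\infty)$, and almost everywhere
\begin{equation}\label{der}
|\partial_x\psi(y;\ell/x)|\le\min(\ell/x^2,\ y^2/\ell).
\end{equation}
Both $\psi(\xi;\ell/|\xi|)$ and $\psi(\xi;\ell/|r|)$ have mean zero. Comparison with the former gives $|G(0,r)|\le|r|/\ell$. In the comparison with the latter, use the first bound in (\ref{der}) on $\{|\xi|\le|r|/2\}$ and the second elsewhere. This gives
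\[
|G(0,r)|\le4\ell E|\xi|/r^2+E[|\xi|^3;|\xi|>|r|/2]/\ell\le C\ell/r^2 .
\]
The same split gives $E|\partial_r\psi(\xi-s;\ell/|\xi-r|)|\le C\ell/r^2$ for $|s|\le1$. Integration in $r$ completes (b).

For (c), let first $\ell\to\ell_\infty<\infty$. By dominated convergence the limit is $\sigma(x)=\ell_\infty G(0,\ell_\infty x)$, with $G$ computed at $\ell=\ell_\infty$. This function is odd and continuous. It is positive for $x>0$, because for $r>0$
\[
G(0,r)=E\big[\min(\xi,\ell/|\xi-r|)-\min(\xi,\ell/(\xi+r));\ \xi>0\big]>0 .
\]
Now let $\ell\to\infty$. For fixed $\xi$ we have $\ell/|\xi-\ell x_n|=1/|x_n|+\xi\sign(x)/(\ell x^2)+o(1/\ell)$. Hence, almost surely,
\[
\ell\{\psi(\xi;\ell/|\xi-\ell x_n|)-\psi(\xi;1/|x_n|)\}\to\sign(x)\,x^{-2}\,|\xi|\,1\{|\xi|>1/|x|\}.
\]
By (\ref{der}) the left side is bounded in absolute value by $|\xi|^3$. So (c) holds with $\sigma(x)=2\sign(x)\phi(1/x)/x^2$.

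In both cases $s\mapsto\sigma(e^s)$ is positive and integrable on $\R$; in the first case integrability follows from (b). Suppose that the functions $w\mapsto\sigma(\alpha w)$, $\alpha>0$, do not span a dense subspace of $C[1/R,R]$ for some $R>1$. Then there is a non-zero, compactly supported signed measure $\chi$ with $\int\sigma(e^{s+x})\,d\chi(x)=0$ for all $s$. The Fourier transform of $s\mapsto\sigma(e^s)$ does not vanish near the origin, so that of $\chi$ vanishes there. The latter is entire, so $\chi=0$, a contradiction. Part (d) now follows from Lusin's theorem and oddness. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{t1}:} Fix $g(w)=\sum_{h=1}^J\beta_h\sigma(\alpha_hw)$. We first construct designs for $f=g$ in case (I) and for $f(w)=|w|g(w)$ in case (II). We then locate the minimizer of $F$ from the signs of its derivatives on the faces of a small box. Finally we pass to general $f$.

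\medskip\noindent\emph{Step 1: the designs.} Let $A=A_n\to\infty$ be integers. Put $D=1$ in case (I) and $D=A^2\ell$ in case (II), and let $q=\lceil A^6D\ell^2\rceil$. By the assumption on $m_n$, we can let $A$ grow so slowly that $A^3q/m_n\to0$. Put $\kappa=0$ in case (I) and $\kappa=\sqrt{D/(4\phi(0)q)}$ in case (II). The groups are as follows.
\begin{itemize}
\item[-] The reference group has size $n_0=\lfloor n/(4dA^3q\ell^2)\rfloor$. Since $n/(4\ell^2)\ge m_n$, we have $n_0\to\infty$.
\item[-] For each $h\le J$ there are $q$ \emph{signal groups} of size $\lceil n_0\alpha_h^2\ell^2\rceil$, with $b_j=\beta_hD\ell/q$.
\item[-] For each $i\le d$ and each sign there are $Aq$ \emph{anchor groups} of size $\lceil n_0A^2\ell^2\rceil$, with $b_j$ equal to $\pm\kappa$ times the $i$-th coordinate vector.
\item[-] One last group contains the remaining observations and has $b_j=0$.
\end{itemize}
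The anchor groups contain $(1/2+o(1))n$ observations and the signal groups $o(n)$. So the last group has size $(1/2+o(1))n$. Also $k=O(Aq)\le k_n$ for large $n$.

Set $X_t=0$ on $I_0$, and $X_t=b_j\sqrt{n/n_j}$ on each signal or anchor group $I_j$. On the last group choose the $X_t$ with $\sum X_t=0$ and $\sum X_tX_t'=n\,\mathrm{Id}$. Then $S=n\,\mathrm{Id}$, $e_i'u=u_i$, and the $b_j$ have the prescribed values. Furthermore
\begin{equation}\label{ab}
\begin{array}{lll}
a_j=(1+o(1))\alpha_h\ell,& |b_j|=O(A^{-6}/\ell)&\text{for the signal groups},\\[2pt]
a_j=(1+o(1))A\ell,& |b_j|=O(A^{-3}/\ell)&\text{for the anchor groups}.
\end{array}
\end{equation}
In particular the design lies in $\Dn$ for large $n$. In case (I) only the signal groups have $\bar X_j\ne0$, and for these $|\bar X_j|=O((\ell/q)\sqrt{A^3q})=O(A^{-3/2})$. So the sequence is asymptotically orthogonal.

\medskip\noindent\emph{Step 2: the box.} To obtain designs that do not depend on $\theta^*$, we let $\theta^*$ vary with $n$ in the set $\Theta_n$ of vectors whose non-zero entries are at least $n^{-1/4}$ in absolute value. Then $\tau_i=0$ or $|\tau_i|\ge n^{1/4}$. In both cases of the theorem, $\ell=o(n^{1/4})$.

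Condition on $V=(w,z')'$, with all entries non-zero. Let $p_i(x)=\ell|\tau_i+x|/|\tau_i+z_i|$, and let $F^s$ denote $F$ without these penalties. In case (I) let $\bar u_i$ minimize $(x-z_i-g_i(w))^2/2+p_i(x)$. Thus $\bar u_i=\soft(z_i+g_i(w),\ell/|z_i|)$ if $\tau_i=0$, and $\bar u_i=z_i+g_i(w)+o(1)$ otherwise. In case (II) let $\bar u_i=|w|g_i(w)$. Fix $\delta>0$ and consider the box
\[
|u_0|\le\eta:=A^{-3/2}\ell^{-2},\qquad|u_i-\bar u_i|\le\delta\quad(i=1,\dots,d).
\]
It is bounded uniformly in $n$. All error terms below are uniform over the box.

Let $\Psi_h(u)$ be the sum of $\psi(\xi_j-v_j'u;\omega_j)$ over the signal groups of type $h$, and let $\Psi_{i,\pm}(u)$ be the sum over the anchor groups of type $(i,\pm)$. Each summand has mean $G(s,r)$ with $s=v_j'u$ and $r=v_j'V$.

For a signal group, (\ref{ab}) gives $s=o(1/\ell)$ and $r=\ell(\alpha_hw+o(1))$. Since $\sqrt q=o(q/\ell)$, parts (a), (c) and (e) of Lemma \ref{l1} give
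\begin{equation}\label{sig}
\Psi_h(u)=(q/\ell)\{\sigma(\alpha_hw)+o_p(1)\}.
\end{equation}
For an anchor group, $s=O(A^{-1/2}/\ell)$ and $r=(1+o(1))A\ell w$. Parts (a), (b) and (e) give
\begin{equation}\label{anc}
\partial_sG=-\frac{2\phi(0)+o(1)}{A|w|},\qquad G(0,r)=O\Big(\frac1{A^2\ell}\Big),\qquad\Psi_{i,\pm}(u)=AqG(s,r)+O_p(\sqrt{Aq}),
\end{equation}
where the first relation holds throughout the range $s=O(A^{-1/2}/\ell)$.

\medskip\noindent\emph{Step 3: the faces $u_0=\pm\eta$.} On the face $u_0=\eta$, every anchor group has $s=(1+o(1))A^{-1/2}/\ell$. Since $A\ell/\sqrt q\to0$, (\ref{anc}) gives
\[
\Psi_{i,\pm}(u)=-\frac{(2\phi(0)+o_p(1))\,q}{\sqrt A\,\ell|w|}.
\]
Now $\partial F/\partial u_0=u_0-w-\sum_ja_j\psi(\xi_j-v_j'u;\omega_j)$. The signal groups contribute $O_p(q)$ by (\ref{sig}). The last group has $a_j\to\infty$, so it contributes at most $a_j\ell/|\xi_j-a_jw|=O_p(\ell)=O_p(q)$ in absolute value. Therefore
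\[
\partial F/\partial u_0=\{4d\phi(0)/|w|+o_p(1)\}\sqrt A\,q
\]
on this face. On the face $u_0=-\eta$ the same holds with the opposite sign.

\medskip\noindent\emph{Step 4: the faces $u_i=\bar u_i\pm\delta$.} By (\ref{sig}),
\[
\partial F^s/\partial u_i=u_i-z_i-D\{g_i(w)+o_p(1)\}-\kappa\{\Psi_{i,+}(u)-\Psi_{i,-}(u)\}.
\]
In case (I) this equals $u_i-z_i-g_i(w)+o_p(1)$. The number $z_i+g_i(w)-\bar u_i$ is a subgradient of the convex function $p_i$ at $\bar u_i$. Hence both one-sided derivatives of $F$ in $u_i$ are at least $\delta+o_p(1)$ on the upper face, and at most $-\delta+o_p(1)$ on the lower face.

In case (II), the arguments of $G$ for the types $(i,+)$ and $(i,-)$ satisfy $s_+-s_-=2\kappa u_i$ and $r_+-r_-=2\kappa z_i$. By (\ref{anc}) and Lemma \ref{l1}(b),
\[
G(s_+,r_+)-G(s_-,r_-)=-\frac{(4\phi(0)+o(1))\kappa u_i}{A|w|}+O\Big(\frac{\kappa}{A^2\ell}\Big).
\]
We have $4\phi(0)\kappa^2q=D\to\infty$ and $\kappa\sqrt{Aq}=O(\sqrt{AD})=o(D)$. The slopes of $p_i$ are $O(\ell)=o(D)$. So both one-sided derivatives of $F$ in $u_i$ equal
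\[
D\{u_i/|w|-g_i(w)+o_p(1)\}=D\{\pm\delta/|w|+o_p(1)\}
\]
on the two faces.

With conditional probability tending to one, $F$ can thus be strictly decreased from every boundary point by moving within the box. Its minimum over the box is then attained in the interior, and by convexity it is the global minimum. Hence $T_i-\bar u_i=o_p(1)$ given $V$, and also unconditionally by dominated convergence. The sequence $\theta^*\in\Theta_n$ was arbitrary, so the convergence is uniform over $\Theta_n$.

\medskip\noindent\emph{Step 5: general $f$.} Apply Lemma \ref{l1}(d) to $f$ in case (I) and to $f(w)/|w|$ in case (II). This gives functions $f^{(N)}$ covered by Steps 1--4, with $f^{(N)}(W)\to f(W)$ in probability. For each $N$ and all sufficiently large $n$, the design built for $f^{(N)}$ has three properties. It lies in $\Dn$; its remainder term exceeds $1/N$ with probability at most $1/N$ for all $\theta^*\in\Theta_n$; and in case (I) it has $\max_j|\bar X_j|\le1/N$. Let $N=N_n\to\infty$ so slowly that these properties are retained. Soft thresholding is $1$-Lipschitz in its first argument, and every fixed $\theta^*$ eventually lies in $\Theta_n$. The theorem follows. \hfill$\square$

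\bigskip
\noindent{\bf Proof of Corollary \ref{c1}:} Given a symmetric law $\nu$, choose a Borel map $f_0$ with $f_0(|W|)\sim\nu$ and put $f(w)=\sign(w)f_0(|w|)$. Then $f(W)\sim\nu$, and $f(W)$ is independent of $Z$. By Theorem \ref{t1} all the stated laws occur.

Conversely, $\hat u$ is an odd function of $(V,\xi_1,\dots,\xi_k)$. By (\ref{drop}) every limit law is symmetric, which proves (II). In the setting of (I), put $\zeta_j=\xi_j-v_j'V$. Then $\hat u-V$ minimizes $|x|^2/2+\sum_jH(\zeta_j-v_j'x;\ell/|\zeta_j|)$, so it is an odd function of $\zeta$. Least squares without the dummies corresponds to
\[
u^o=\Gamma^{-1}\Big(V+\sum_jv_j\xi_j\Big)=V+\Gamma^{-1}\sum_jv_j\zeta_j,\qquad\Gamma=\mathrm{Id}+\sum_jv_jv_j' .
\]
By the first expression, $u^o$ is uncorrelated with $\zeta$ and hence independent of it. By the second, $\hat u-u^o$ is an odd function of $\zeta$. The last $d$ coordinates of $u^o$ are centered Gaussian, and their covariance matrix is the inverse of the sample covariance matrix of the $X_t$. This matrix tends to $\mathrm{Id}$. If $T$ converges in law, the last $d$ coordinates of $\hat u-u^o$ are therefore tight. Any of their subsequential limit laws $\nu$ is symmetric, and the limit law of $T$ is $N(0,\mathrm{Id})*\nu$. \hfill$\square$

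\bigskip
\noindent{\bf Proof of Corollary \ref{c2}:} Apply Theorem \ref{t1}(II) with $\lambda_n=\lambda$, $k_n=n$, $\theta^*=0$ and $f_i(w)=2c\sign(w)1\{i\in\mathcal S\}$. We obtain one finite design for which $T$ lies in the open set
\[
\{x:\ |x_i|>c\text{ for }i\in\mathcal S,\ \ |x_i|<c\text{ for }i\notin\mathcal S\}
\]
with probability at least $1-\delta$. Draw the regressors independently and uniformly from the rows of this design. Their second moment matrix is nonsingular because the design has full rank.

Given the regressors, the representation (\ref{F}) holds for all large $n$. By the law of large numbers, the $v_j$ and $e_i$ converge almost surely to their values in the finite design. For almost every value of $(V,\xi_1,\dots,\xi_k)$, the strongly convex functions $F$ then converge pointwise, and so their minimizers converge. Hence the law of $T$ converges to its law in the finite design, and the portmanteau theorem gives the claim. A penalty $\ell|\mu|/|\hat\mu_{LS}|$ has Lipschitz constant $O_p(n^{-1/2})$ as a function of $u$, because $\hat\mu_{LS}\to1$ in probability. It therefore does not change the limit. \hfill$\square$

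\bigskip
\noindent{\bf Proof of Theorem \ref{t2}:} It suffices to consider an arbitrary sequence of designs in $\Dn$. We compare the thresholds $\omega_j$ with thresholds that do not depend on the $\xi_j$, uniformly over a level set of the expected objective. We then prove (II), and finally (I).

Under either hypothesis, $\ell\to\infty$ and $\min(k_n/\lambda_n^3,\,n/\lambda_n^5)\to0$. So $k\le\lambda_n^5$ for large $n$, and the event $\mathcal E=\{\max_j|\xi_j|\le\log\ell\}$ has probability tending to one. In Steps 1--5 we condition on $V=(w,z')'$, with $w\ne0$ and $e_i'V\ne0$ for all $i$ and $n$. The constants $C,c_0>0$ may depend on $V$, $K$ and $d$, but not on $n$ or on the radius $R$ below.

\medskip\noindent\emph{Step 1: the comparison problem.} Call group $j$ \emph{large} if $a_j>\ell^{1/3}$. Put $\omega_j^0=\ell/(a_j|w|)$ for large groups and $\omega_j^0=\infty$ for the others. Let $\pi_j=\min(1,\omega_j^0)$. Define
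\[
Q(u)=\sum_j\{H(\xi_j-v_j'u;\omega_j)-H(\xi_j;\omega_j)\},\qquad\Pi(u)=\ell\sum_{i:\theta_i^*=0}\frac{|e_i'u|}{|e_i'V|},
\]
and define $Q_0$ like $Q$, with $\omega_j^0$ in place of $\omega_j$. Then $\hat u$ minimizes
\[
F_1(u)=|u|^2/2-u'V+Q(u)+\Pi(u),\qquad F_1(0)=0 .
\]

Let $M_j(s)=E\{H(\xi-s;\omega_j^0)-H(\xi;\omega_j^0)\}$. This function is even and vanishes at zero. Its second derivative $M_j''(s)=P(|\xi-s|\le\omega_j^0)$ is nonincreasing in $|s|$, and is at least $c_0\pi_j$ for $|s|\le\max(1,\omega_j^0)$. Integrating twice gives
\begin{equation}\label{M}
M_j(xs)\le x^2M_j(s)\quad(x\ge1),\qquad M_j(s)\ge c_0\min(\pi_js^2,\ \omega_j^0|s|).
\end{equation}
For $R\ge1$ put
\[
M(u)=|u|^2/2+\sum_jM_j(v_j'u),\qquad B_R=\{u:M(u)\le R^2\}.
\]
The set $B_R$ is compact and convex, and contains a neighborhood of zero. Choose $h_0,\dots,h_d\in B_R$ to maximize $|\det(h_0,\dots,h_d)|$. By Cramer's rule every $u\in B_R$ equals $\sum_ix_ih_i$ with all $|x_i|\le1$. So $|v_j'u|\le\rho_j:=\sum_i|v_j'h_i|$ on $B_R$. Convexity and (\ref{M}) give
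\begin{equation}\label{env}
\sum_jM_j(\rho_j)\le(d+1)^2R^2 .
\end{equation}

\medskip\noindent\emph{Step 2: concentration of $Q_0$.} We claim that
\begin{equation}\label{conc}
P\big(Q_0\ge EQ_0-R^2/4\text{ on }B_R\big)\ge1-C/R^2 .
\end{equation}
The argument is a quantitative form of the convexity lemma of Pollard (1991). The Gaussian Poincar\'e inequality $\Var\varphi(\xi)\le E\varphi'(\xi)^2$ gives
\[
\Var\{H(\xi-s;\omega_j^0)-H(\xi;\omega_j^0)\}\le E\{\psi(\xi-s;\omega_j^0)-\psi(\xi;\omega_j^0)\}^2\le2M_j(s).
\]
The last inequality uses $E\psi(\xi;\omega_j^0)=0$ and the fact that a convex function $H$ with $1$-Lipschitz derivative $\psi$ satisfies $H(x)-H(y)-\psi(y)(x-y)\ge\{\psi(x)-\psi(y)\}^2/2$. By independence, $\Var Q_0(u)\le2EQ_0(u)$.

Let $\tilde Q(x)=Q_0(\sum_ix_ih_i)/R^2$ and $\bar Q=E\tilde Q$. Both are convex. By (\ref{M}), $0\le\bar Q\le9(d+1)^2$ on $[-3,3]^{d+1}$. So $\bar Q$ is Lipschitz on $[-2,2]^{d+1}$, with a constant depending only on $d$. Take a grid of mesh $1/N$ on the latter cube, where $N=N(d)$ is so large that $\bar Q$ changes by at most $1/24$ over a sup-norm distance $1/N$. By Chebyshev's inequality, with probability at least $1-C/R^2$ we have $|\tilde Q-\bar Q|\le1/24$ on the grid.

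A convex function attains its maximum over a cell at a vertex, so on this event $\tilde Q\le\bar Q+2/24$ on $[-2,2]^{d+1}$. For $x\in[-1,1]^{d+1}$ and a nearest grid point $y$ it follows that
\[
\tilde Q(x)\ge2\tilde Q(y)-\tilde Q(2y-x)\ge2\bar Q(y)-\bar Q(2y-x)-4/24\ge\bar Q(x)-1/4 .
\]
This proves (\ref{conc}).

\medskip\noindent\emph{Step 3: the effect of the adaptive thresholds.} We claim that, for large $n$ and $1\le R\le\sqrt\ell$,
\begin{equation}\label{pert}
E\Big[1_{\mathcal E}\sup_{B_R}|Q-Q_0|\Big]\le C\,\frac{R\sqrt{m_n}+R^3}{\ell}.
\end{equation}
The supremum is at most $\sum_j\Delta_j$, where
\[
\Delta_j=\int_{-\rho_j}^{\rho_j}|\psi(\xi_j-s;\omega_j)-\psi(\xi_j-s;\omega_j^0)|\,ds .
\]
Note that $|b_j|\le K$ by (\ref{class}). If group $j$ is not large, then $M_j(s)=s^2/2$, so $\rho_j\le C\sqrt\ell$ by (\ref{env}). On $\mathcal E$ we also have $\omega_j\ge c_0\ell^{2/3}$. Hence $\Delta_j=0$ on $\mathcal E$ for large $n$.

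If group $j$ is large, then $|b_j'z-\xi_j|\le a_j|w|/2$ on $\mathcal E$ for large $n$. Abbreviate $\omega=\omega_j^0$ and $\rho=\rho_j$. We get $\omega_j\ge\omega/2$ and $|\omega_j-\omega|\le C(1+|\xi_j|)\omega^2/\ell$. Therefore
\begin{equation}\label{del}
E[1_{\mathcal E}\Delta_j]\le\frac{C\omega^2}{\ell}\int_{-\rho}^{\rho}E\big[1+|\xi|;\ |\xi-s|\ge\omega/2\big]\,ds .
\end{equation}

Suppose first that $\rho\le\max(1,\omega/4)$. Then $M_j(\rho)\ge c_0\pi_j\rho^2$ by (\ref{M}). If $\omega\le4$, the right side of (\ref{del}) is at most $C\pi_j\rho/\ell$. If $\omega>4$, the event in (\ref{del}) forces $|\xi|\ge\omega/4$, and the right side is at most $C\rho/(\omega\ell)$. Either way,
\[
E[1_{\mathcal E}\Delta_j]\le C\ell^{-1}\min(1,1/\omega)\sqrt{M_j(\rho)} .
\]
Suppose next that $\rho>\max(1,\omega/4)$. Then $\omega\rho\le CM_j(\rho)$ by (\ref{M}), and $\omega^2\le4\omega\rho\le CR^2$ by (\ref{env}). Hence
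\[
E[1_{\mathcal E}\Delta_j]\le C\omega^2\rho/\ell\le CRM_j(\rho)/\ell .
\]
Since $\sum_ja_j^2\le n$, we have $\sum_j\min(1,1/\omega_j^0)^2\le\min(k,\,w^2n/\ell^2)\le Cm_n$. Summing over $j$, and using the Cauchy--Schwarz inequality and (\ref{env}), gives (\ref{pert}).

\medskip\noindent\emph{Step 4: proof of (II).} Fix $\delta\in(0,1)$ and take $R^2=\delta\ell$. The right side of (\ref{pert}) is $o(R^2)$ because $m_n=o(\ell^3)$. Also $|u'V|\le\sqrt2R|V|=o(R^2)$ on $B_R$. Together with (\ref{conc}), this shows that with probability tending to one
\begin{equation}\label{low}
F_1\ge M+\Pi-R^2/2\quad\text{on }B_R .
\end{equation}
Then $F_1>0=F_1(0)$ on the boundary of $B_R$, so $\hat u\in B_R$ by convexity. From $F_1(\hat u)\le0$ we get $\Pi(\hat u)\le\delta\ell/2$. Thus $|e_i'\hat u|\le\delta|V|/2$ whenever $\theta_i^*=0$. As $\delta$ is arbitrary, $e_i'\hat u=o_p(1)$ given $V$, and hence unconditionally. Statement (II) follows from (\ref{drop}).

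\medskip\noindent\emph{Step 5: reduction to independent weights.} Now let $m_n=o(\ell^2)$. Let $L$ be the orthogonal projection onto the span of the $e_i$ with $\theta_i^*=0$, together with $e_0$ if some group is large. This projection is nonrandom. Let $\tilde u$ minimize
\[
F_2(u)=|u|^2/2-u'(V-LV)+Q_0(u)+\Pi(u).
\]
We show that $\hat u-\tilde u=o_p(1)$.

Fix $R\ge\max(1,12|V|)$. On $B_R$ the linear terms of $F_1$ and $F_2$ are at most $R^2/8$ in absolute value. By (\ref{pert}), $\sup_{B_R}|Q-Q_0|=o_p(1)$. So with probability at least $1-C/R^2-o(1)$, both $F_1$ and $F_2$ satisfy (\ref{low}). Both minimizers then lie in $B=\{u\in B_R:\Pi(u)\le R^2\}$.

Let $u\in B$. If $\theta_i^*=0$, then $|e_i'u|\le CR^2/\ell$. If group $j$ is large, then $|v_j'u|\le CR^2/\pi_j$ by (\ref{M}), and therefore
\[
|u_0|\le\frac{|v_j'u|+K|u|}{a_j}\le\frac{CR^2}{\min(a_j,\ \ell/|w|)}\le CR^2\ell^{-1/3}.
\]
By (\ref{class}), the Gram matrix of $e_0,\dots,e_d$ has all eigenvalues at least $K^{-2}$. It follows that $\sup_B|Lu|\to0$. Since $F_1-F_2=Q-Q_0-u'LV$, we obtain $\sup_B|F_1-F_2|=o_p(1)$. When both minimizers lie in $B$, strong convexity gives
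\[
|\hat u-\tilde u|^2\le(F_1-F_2)(\tilde u)-(F_1-F_2)(\hat u)\le2\sup_B|F_1-F_2| .
\]
Letting $n\to\infty$ and then $R\to\infty$ yields $\hat u-\tilde u=o_p(1)$ given $V$, and hence unconditionally.

\medskip\noindent\emph{Step 6: proof of (I).} Condition now only on $LV$. This fixes $\Pi$ and all the $\omega_j^0$, while $U=(V-LV,\xi_1,\dots,\xi_k)$ remains a standard Gaussian vector in a linear subspace. By the definition of $H$, the vector $\tilde u$ is the first block of the minimizer over $(u,y)\in\R^{d+1}\times\R^k$ of
\[
\frac12|(u,y)-U|^2+\sum_j\omega_j^0|y_j-v_j'u|+\Pi(u).
\]
This minimizer is the proximal map, evaluated at $U$, of an even, proper, lower semicontinuous convex function. Such a map is odd, and it is $1$-Lipschitz (Moreau, 1965).\footnote{Bellec and Tsybakov (2017) combine this Lipschitz property with Gaussian concentration to bound the prediction error of convex penalized least squares.} So $e_i'\tilde u$ is a $1$-Lipschitz function of $U$ with median zero.

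The Gaussian isoperimetric inequality (Borell, 1975) implies that a $1$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $x>0$ with probability at most $1-\Phi(x)$. Hence $P(|e_i'\tilde u|>x)\le2(1-\Phi(x))$ for all $x>0$, conditionally and thus unconditionally. By (\ref{drop}) and Step 5, $T_i=e_i'\tilde u+o_p(1)$. Statement (I) follows from the continuity of $\Phi$. \hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amann, N. and U. Schneider (2018). Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.
\item Audrino, F. and L. Camponovo (2013). Oracle properties and finite sample inference of the adaptive lasso for time series regression models. arXiv:1312.1473.
\item Bellec, P. C. and A. B. Tsybakov (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In \emph{Modern Problems of Stochastic Analysis and Statistics}. Springer.
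\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae} 30, 207--216.
\item Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals and Systems} 2, 303--314.
\item Fan, J., R. Tang and X. Shi (2012). Partial consistency with sparse incidental parameters. arXiv:1210.6950.
\item Huang, J., S. Ma and C.-H. Zhang (2008). Adaptive Lasso for sparse high-dimensional regression models. \emph{Statistica Sinica} 18, 1603--1618.
\item Kock, A. B. (2013). Oracle inequalities for high-dimensional panel data models. arXiv:1310.8207.
\item Koles\'ar, M., U. K. M\"uller and S. T. Roelsgaard (2023). The fragility of sparsity. arXiv:2311.02299, revised 2026.
\item Leeb, H. and B. M. P\"otscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics} 142, 201--211.
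\item Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 93, 273--299.
\item Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.
\item P\"otscher, B. M. and U. Schneider (2009). On the distribution of the adaptive LASSO estimator. \emph{Journal of Statistical Planning and Inference} 139, 2775--2790.
\item P\"otscher, B. M. and U. Schneider (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. \emph{Electronic Journal of Statistics} 4, 334--360.
\item Reichold, K. and U. Schneider (2025). Beyond the oracle property: Adaptive LASSO in cointegrating regressions with local-to-unity regressors. arXiv:2510.07204.
\item She, Y. and A. B. Owen (2011). Outlier detection using nonconvex penalized regression. \emph{Journal of the American Statistical Association} 106, 626--639.
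\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B} 58, 267--288.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association} 101, 1418--1429.
\end{list}

\end{document}
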